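\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\NS}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathsf C}
\newcommand{\E}{\mathsf E}
\newcommand{\ow}{\overline w}
\newcommand{\oa}{\overline\alpha}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

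\begin{document}
\title{\sffamily Stochastic inertial primal-dual algorithms\\ for problems that depend on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic forward-backward and primal-dual algorithms with constant step-size converge almost surely when the errors are unbiased and have summable variances. The exceptional event depends on the problem, so this does not cover a regularizer chosen from the data that generate the errors. We determine how fast the errors must decay for one event to serve all problems. Consider errors $n^{-a}\xi_n$, where the $\xi_n$ are independent and centered, have a common covariance $\Sigma\neq0$, and satisfy a moment condition that includes the Gaussian case. If $p=\inf\{q>0:\tr\Sigma^q<\infty\}$, the critical exponent is
\[
a^*=\max\Big\{\frac7{12},\,1-\frac1{4p}\Big\}.
\]
For $a>a^*$, almost surely, the inertial forward-backward algorithm with a fixed preconditioner and standard parameter restrictions converges weakly on all solvable monotone inclusions at once. For $0<a<a^*$, almost surely, there is an infinite dimensional conic feasibility problem on which the primal iterates of two standard primal-dual methods are unbounded. For additive noise and every covariance we also find, up to logarithms, the largest displacement that $N$ errors can cause.
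\end{abstract}

\section{Introduction}

Many learning methods minimize an error term plus a structured penalty, assembled from nonsmooth functions and linear operators. Primal-dual splitting algorithms \cite{ChaPoc11,Con13,LorVer11,Vu13} treat these ingredients one at a time. Rosasco, Villa and V\~u \cite{RVV15} studied stochastic and inertial versions of two classes of such algorithms, by viewing them as preconditioned forward-backward iterations for a monotone inclusion. They keep the step-size away from zero, and obtain almost sure weak convergence of the iterates for unbiased gradient estimates with summable variances. Related results can be found in \cite{ComMad25,ComPes15,ComPes16}.

In these theorems the problem is fixed before the noise is drawn. In learning, however, the groups or the graph in the penalty, its weights, and the preconditioner are often estimated from the same data that produce the gradient estimates. The martingale argument then breaks down. One cannot simply apply the theorem to every candidate problem, because each of uncountably many candidates has its own exceptional event. What is needed is a statement that is uniform over problems, in the way a uniform law of large numbers is uniform over hypotheses. The deterministic theory gives one for absolutely summable errors \cite{Com04,Roc76}. Thus, for errors of size $n^{-a}$, the condition $a>1/2$ is enough for one problem and $a>1$ is enough for all problems.

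In this paper we find the critical exponent for uniform convergence. We work with a fixed preconditioner, and with independent noise that has a common covariance and satisfies a moment condition (Assumption~\ref{as:noise}). There are three results.
\begin{enumerate}
\item[1)] Above an explicit exponent $a^*\in[7/12,3/4]$, which depends only on the spectrum of the covariance, one event of probability one gives weak convergence for all problems and all admissible parameters. The errors may depend affinely on the iterate, as mini-batch gradients of the square loss do.
\item[2)] Below $a^*$, almost every realization of additive noise makes both classes of primal-dual algorithms diverge on some conic feasibility problem in an infinite dimensional space. For noise of finite rank, $a^*=7/12$.
\item[3)] For additive noise on a finite horizon, we give upper and lower bounds for the worst displacement which match up to logarithms, for every covariance.
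\end{enumerate}
It follows that the theorems of \cite{RVV15} cannot be deduced from any deterministic perturbation theorem whose hypothesis on the noise concerns the error sequence alone. The case $a=a^*$ is left open.

Pathwise conditions on the noise have a long history for vanishing step-sizes \cite{KusCla78,LarPag12}. The closest result we know is due to Bravo and Cominetti \cite{BraCom24}. They average the noise to turn a stochastic Krasnosel'ski\u{\i}--Mann iteration into one with summable errors, and their gain comes from vanishing relaxation parameters. The deterministic criterion of \cite{AtcForMou17} for the proximal gradient method involves the iterates as well as the errors. Bounded nonsummable errors are considered in \cite{LeMorThe26}, where the aim is an approximate solution. The distinction between almost sure and path-by-path statements is also familiar for stochastic differential equations \cite{Dav07}.

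Our proofs rest on the Gram matrix of the iterates. That this matrix is nearly invariant under time shifts, for an orbit of a nonexpansive map, is the observation behind nonlinear ergodic theory \cite{Bai75,BreBro76}. We use a quantitative form of it, together with a shifting argument in the style of van der Corput, to limit how well a trajectory can follow the noise. For the converse we build a problem from a prescribed Gram matrix, in the spirit of performance estimation \cite{RyuTay20}.

Section~\ref{sec:setting} describes the problems and the noise. Section~\ref{sec:fb} states the convergence results. Section~\ref{sec:pd} specializes them to primal-dual methods and states the lower bounds. The theorems are proved in the Appendix.

\section{Setting}
\label{sec:setting}

All Hilbert spaces are real. Let $\HH$ and $\GG$ be Hilbert spaces and let $D\colon\HH\to\GG$ be linear and bounded. Let $F\colon\HH\to\RR$ be convex with an $L_F$-Lipschitz gradient, and let $f$ and $g$ be proper, convex and lower semicontinuous on $\HH$ and $\GG$. The model problem is
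\begin{equation}
\label{e:prob}
\underset{w\in\HH}{\text{minimize}}\quad F(w)+f(w)+g(Dw).
\end{equation}
Here $F$ is an expected loss, whose gradient is available only through random estimates. Sums of several penalties are included by taking for $\GG$ a product space.

\subsection{The noise}

\begin{assumption}
\label{as:noise}
The vectors $(\xi_n)_{n\geq1}$ take values in a separable Hilbert space $\NS$. They are independent and centered, and have the same trace class covariance operator $\Sigma\neq0$. For some $\kappa\geq1$,
\begin{equation}
\label{e:mom}
(\forall n\geq1)(\forall u\in\NS)(\forall q\geq2)\quad
\|\scal{\xi_n}{u}\|_{L^q}\leq\kappa q^\kappa\scal{\Sigma u}{u}^{1/2}.
\end{equation}
We set $e_n=\sigma_n\xi_n$, where the numbers $\sigma_n\geq0$ are deterministic.
\end{assumption}

This assumption is in force throughout. It holds for random signs and for Gaussian vectors. It is inherited by normalized sums of independent samples (Lemma~\ref{l:mom}), so a mini-batch of size $b_n$ corresponds to $\sigma_n=b_n^{-1/2}$.

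Let $\lambda_1\geq\lambda_2\geq\cdots$ be the positive eigenvalues of $\Sigma$, followed by zeros if the rank is finite. Set $\tau_d=\sum_{i\geq d}\lambda_i$ and
\begin{equation}
\label{e:Theta}
\Theta_N=\max_{1\leq d\leq\sqrt N}\big(N^{7/12}d^{1/6}+N^{1/2}d^{1/2}\big)\sqrt{\tau_d},
\end{equation}
where $d$ is an integer. For instance, if $\Sigma=\Id/k$ on $\RR^k$, then $\Theta_N$ is of order
\[
\min\big\{N^{7/12}k^{1/6}+N^{1/2}k^{1/2},\,N^{3/4}\big\}.
\]
We also set
\begin{equation}
\label{e:astar}
p=\inf\Big\{q>0:\sum_i\lambda_i^q<+\infty\Big\}\in[0,1],\qquad
a^*=\max\Big\{\frac7{12},\,1-\frac1{4p}\Big\},
\end{equation}
with $a^*=7/12$ if $p=0$. Lemma~\ref{l:exp} shows that $a^*$ is the growth exponent of $\Theta_N$. If $\lambda_i\asymp i^{-b}$ with $b>1$, then $a^*=\max\{7/12,1-b/4\}$.

\subsection{The associated monotone inclusions}

\begin{problem}
\label{problem}
Let $\KK$ be a Hilbert space, let $A\colon\KK\to2^\KK$ be maximally monotone and let $B\colon\KK\to\KK$ be cocoercive. Assuming that $\PP=(A+B)^{-1}(0)$ is not empty, find one of its points.
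\end{problem}

The primal-dual solutions of \eqref{e:prob} are the zeros of $A+B$ for $\KK=\HH\times\GG$ and
\begin{equation}
\label{e:AB}
A(w,v)=\big(\partial f(w)+D^*v\big)\times\big(\partial g^*(v)-Dw\big),\qquad B(w,v)=(\nabla F(w),0).
\end{equation}
We write $J_A=(\Id+A)^{-1}$, and refer to \cite{livre1} for standard facts about monotone operators.

\section{Uniform convergence of the stochastic inertial forward-backward method}
\label{sec:fb}

The following is the iteration of \cite{RVV15} with a constant step-size, which we absorb in the preconditioner. Both primal-dual schemes of that paper use a constant step-size.

\begin{algorithm}
\label{algo}
In Problem~\ref{problem}, let $U\colon\KK\to\KK$ be bounded, self-adjoint and strongly positive. Let $\beta>1/2$ and $\alpha\in[0,1/3[$ satisfy
\begin{gather}
\label{e:coco}
(\forall z,z'\in\KK)\quad\scal{Bz-Bz'}{z-z'}\geq\beta\scal{U(Bz-Bz')}{Bz-Bz'},\\
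\label{e:alpha}
\alpha(1+\alpha)<\Big(1-\frac1{2\beta}\Big)(1-\alpha)^2.
\end{gather}
Let $(\alpha_n)_{n\geq1}$ be a sequence in $[0,1]$ with $\sum_n|\alpha_n-\alpha|<+\infty$. Let $E_0$ be a bounded linear map from $\NS$ to $\KK$, and let $E_1$ be a bounded linear map from $\NS$ to the space of Hilbert--Schmidt operators on $\KK$. Choose $w_{-1}=w_0\in\KK$ and set
\begin{equation}
\label{e:main}
(\forall n\geq1)\quad
\left\lfloor
\begin{array}{l}
z_n=w_{n-1}+\alpha_n(w_{n-1}-w_{n-2})\\
r_n=Bz_n+E_0e_n+(E_1e_n)z_n\\
w_n=J_{UA}(z_n-Ur_n).
\end{array}
\right.
\end{equation}
\end{algorithm}

The case $\alpha=0$ is the summable inertia of \cite{RVV15}. For $\alpha>0$, \eqref{e:alpha} is the usual restriction from the deterministic theory \cite{AlvAtt01,LorPoc15}. We call the noise \emph{additive} if $E_1=0$. An \emph{instance} is any choice of $\KK,A,B,U,\beta,\alpha,(\alpha_n),E_0,E_1,w_0$ as above, that is, of everything except the noise.

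\begin{theorem}
\label{t:1}
Suppose that Assumption~\ref{as:noise} holds and that $\sigma_n=O(n^{-a})$ for some $a>a^*$. Then there is an event of probability one on which, for every instance of Algorithm~\ref{algo}, the following hold for some $\ow\in\PP$.
\begin{enumerate}
\item $w_n\rightharpoonup\ow$.
\item $Bw_n\to B\ow$ and $\sum_n\|w_n-w_{n-1}\|^2<+\infty$.
\end{enumerate}
\end{theorem}

The instance may therefore be an arbitrary function of the whole noise sequence. The corresponding estimate on a finite horizon is the following.

\begin{theorem}
\label{t:2}
Suppose that Assumption~\ref{as:noise} holds with $\sigma_n\equiv1$, and let $N\geq4$. With probability at least $1-N^{-2}$, every instance with $E_1=0$ and $\alpha_n\equiv\alpha$ satisfies
\begin{equation}
(\forall\ow\in\PP)\quad
\max_{n\leq N}\|w_n-\ow\|\leq C'\big(\|w_0-\ow\|+\|E_0\|\,\Theta_N(\log N)^C\big).
\end{equation}
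Here $C$ depends only on $\kappa$, and $C'$ only on $\kappa$, $\alpha$, $\beta$, $\|U\|$ and $\|U^{-1}\|$.
\end{theorem}

Here is an informal account of the exponent $7/12$ for scalar noise. The squared increments of a trajectory of unit size have a bounded sum. Hence $N$ iterations contain only $M=\sqrt N$ essentially different positions, and each of them meets a total noise of size $N^{1/4}$. An arbitrary bounded sequence of length $M$ can have correlation $M$ with $M$ random signs, which would give $N^{3/4}$. But the same operator acts at every iteration, and so the Gram matrix of the positions has bounded variation along each diagonal. The best correlation under this constraint is about $M^{2/3}$, and $N^{1/4}M^{2/3}=N^{7/12}$.

\begin{remark}
This exponent cannot be seen on linear problems. Suppose that $A$ and $B$ are linear, $\alpha_n\equiv0$, $w_0=0$, $E_1=0$, and the $e_n$ are scalar random signs. Then $w_n=\sum_{t\leq n}e_tT^{n-t}u$ for a vector $u$ and a linear operator $T$ that is nonexpansive in the metric of $U^{-1}$. Von Neumann's inequality \cite{vN51} and the Salem--Zygmund estimate \cite{SalZyg54} bound this by a multiple of $\sqrt{n\log n}\,\|u\|$ with high probability, uniformly in $T$.
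\end{remark}

\section{Special cases: primal-dual algorithms}
\label{sec:pd}

\subsection{Two classes of methods}

Let $V\colon\HH\to\HH$ and $W\colon\GG\to\GG$ be bounded, self-adjoint and strongly positive, with $\|W^{1/2}DV^{1/2}\|<1$. Write
\[
\tilde w_n=w_{n-1}+\alpha_n(w_{n-1}-w_{n-2}),\qquad\tilde v_n=v_{n-1}+\alpha_n(v_{n-1}-v_{n-2}),
\]
and let $r_n$ now denote the estimate of $\nabla F(\tilde w_n)$. As in \cite{RVV15}, two choices of $U$ for the operators \eqref{e:AB} give two classes of methods.

\paragraph{First class.}
The choice $U^{-1}(w,v)=(V^{-1}w-D^*v,W^{-1}v-Dw)$ gives
\begin{equation}
\label{e:pd1}
\left\lfloor
\begin{array}{l}
w_n=J_{V\partial f}\big(\tilde w_n-V(D^*\tilde v_n+r_n)\big)\\
v_n=J_{W\partial g^*}\big(\tilde v_n+WD(2w_n-\tilde w_n)\big).
\end{array}
\right.
\end{equation}
The primal block of $U$ is $(V^{-1}-D^*WD)^{-1}$. Hence \eqref{e:coco} holds whenever $\beta L_F\|V\|\leq1-\|W^{1/2}DV^{1/2}\|^2$.

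\paragraph{Second class.}
If $f=0$, the choice $U^{-1}(w,v)=(V^{-1}w,(W^{-1}-DVD^*)v)$ gives
\begin{equation}
\label{e:pd2}
\left\lfloor
\begin{array}{l}
v_n=J_{W\partial g^*}\big(\tilde v_n+WD(\tilde w_n-V(D^*\tilde v_n+r_n))\big)\\
w_n=\tilde w_n-V(D^*v_n+r_n),
\end{array}
\right.
\end{equation}
and \eqref{e:coco} holds whenever $\beta L_F\|V\|\leq1$.

\subsection{Least squares with a penalty chosen from the data}

Let $\HH$ be separable, let $(x,y)$ be a centered Gaussian vector in $\HH\times\RR$, and set $F(w)=\E(\scal wx-y)^2$. Let $S\neq0$ be the covariance of $x$.

\begin{corollary}
Suppose that $\tr S^q<+\infty$ for some $q\in\,]0,1]$, and let $b>\max\{7/6,\,2-1/(2q)\}$. Let $r_n$ be the average gradient at $\tilde w_n$ over $\lceil n^b\rceil$ new independent samples. Then, almost surely, \eqref{e:pd1} and \eqref{e:pd2} converge weakly to a primal-dual solution, simultaneously for all $f,g,D$ for which one exists and all parameters allowed in Algorithm~\ref{algo}.
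\end{corollary}

Indeed, the gradient error is $e_n(\tilde w_n,-1)$, where $e_n$ is the centered batch average of the Hilbert--Schmidt operators $2x\otimes(x,y)$. Gaussian hypercontractivity and Lemma~\ref{l:mom} give \eqref{e:mom}. If $S'$ is the covariance of $(x,y)$, then $\Sigma\leq8S\otimes S'$, and the eigenvalues of $S'$ interlace those of $S$. Thus $p\leq q$, and Theorem~\ref{t:1} applies with $a=b/2$.

In particular, any $b>3/2$ is enough, whereas absolute summability of the $e_n$ requires $b>2$. We do not claim that the exponent is optimal for this particular loss.

\subsection{Lower bounds}

Theorems~\ref{t:1} and~\ref{t:2} are already sharp on a family in which only the penalty $g$ varies. Take
\begin{equation}
\label{e:hard}
\begin{gathered}
\HH=\NS\oplus\ell^2,\qquad\GG=\HH\times\HH,\qquad Dw=(w/2,0),\qquad F=f=0,\\
V=\Id,\qquad W=\Id,\qquad r_n=e_n,\qquad\alpha_n\equiv\alpha\in[0,1/3[,\qquad(w_0,v_0)=(0,0).
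\end{gathered}
\end{equation}
For a closed convex cone $\CC\subset\GG$, let $g$ be the indicator function of the polar cone $\CC^\ominus$. Problem \eqref{e:prob} then asks for $w$ with $Dw\in\CC^\ominus$. If $\CC$ is finitely generated, this is a system of homogeneous linear inequalities. Since $B=0$, the constant $\beta$ can be taken as large as we wish, and we have an instance of Algorithm~\ref{algo} that starts at a solution.

\begin{theorem}
\label{t:3}
Suppose that Assumption~\ref{as:noise} holds, and consider \eqref{e:pd1} or \eqref{e:pd2} with the data \eqref{e:hard}.
\begin{enumerate}
\item\label{t:3i} Let $\sigma_n\equiv1$. There is $C$, depending only on $\kappa$, such that for $N\geq C$, with probability at least $1-CN^{-1/2}$, some cone $\CC$ with at most $N$ generators gives
\[
\max_{n\leq N}\|w_n\|\geq\Theta_N(\log N)^{-C}.
\]
\item\label{t:3ii} Let $\sigma_n\asymp n^{-a}$ with $0<a<a^*$. Almost surely, some closed convex cone $\CC$ gives $\sup_n\|w_n\|=+\infty$.
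\end{enumerate}
\end{theorem}

To see the contrast, let $e_n=\pm n^{-a}$ with independent fair signs, and let $\alpha=0$. If $1/2<a<7/12$, then $\sum_ne_n$ and $\sum_ne_n^2$ converge almost surely, and for each fixed cone the algorithms converge almost surely \cite{ComPes15,RVV15}. Nevertheless, almost every sign sequence makes them diverge for some cone. If $7/12<a\leq1$, the errors are not absolutely summable, and yet almost every sign sequence gives convergence for all instances.

The cones are designed against the noise, and the dimension they use grows with the horizon. Theorem~\ref{t:3} thus concerns the worst way of choosing a penalty. It does not exclude a smaller exponent for a restricted family of penalties or in a fixed dimension.

{\small
\begin{thebibliography}{99}
\bibitem{AlvAtt01} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. \emph{Set-Valued Anal.}, 9:3--11, 2001.
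\bibitem{AtcForMou17} Y.~F. Atchad\'e, G.~Fort, and E.~Moulines. On perturbed proximal gradient algorithms. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{Bai75} J.-B. Baillon. Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires dans un espace de Hilbert. \emph{C. R. Acad. Sci. Paris}, 280:1511--1514, 1975.
\bibitem{livre1} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer,2nd edition, 2017.
\bibitem{BraCom24} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. \emph{SIAM J. Control Optim.}, 62, 2024.
\bibitem{BreBro76} H.~Br\'ezis and F.~E. Browder. Nonlinear ergodic theorems. \emph{Bull. Amer. Math. Soc.}, 82:959--961, 1976.
\bibitem{Bur73} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.
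\bibitem{ChaPoc11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
\bibitem{Com04} P.~L. Combettes. Solving monotone inclusions via compositions of nonexpansive averaged operators. \emph{Optimization}, 53:475--504, 2004.
\bibitem{ComMad25} P.~L. Combettes and J.~I. Madariaga. Asymptotic analysis of an abstract stochastic scheme for solving monotone inclusions. arXiv:2512.03023, 2025.
\bibitem{ComPes15} P.~L. Combettes and J.-C. Pesquet. Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. \emph{SIAM J. Optim.}, 25:1221--1248, 2015.
\bibitem{ComPes16} P.~L. Combettes and J.-C. Pesquet. Stochastic approximations and perturbations in forward-backward splitting for monotone operators. \emph{Pure Appl. Funct. Anal.}, 1:13--37, 2016.
\bibitem{Con13} L.~Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. \emph{J. Optim. Theory Appl.}, 158:460--479, 2013.
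\bibitem{Dav07} A.~M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{Int. Math. Res. Not.}, article rnm124, 2007.
\bibitem{KusCla78} H.~J. Kushner and D.~S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{LarPag12} S.~Laruelle and G.~Pag\`es. Stochastic approximation with averaging innovation applied to finance. \emph{Monte Carlo Methods Appl.}, 18:1--51, 2012.
\bibitem{LeMorThe26} B.~K. Le, B.~S. Mordukhovich, and M.~A. Th\'era. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.
\bibitem{LorPoc15} D.~A. Lorenz and T.~Pock. An inertial forward-backward algorithm for monotone inclusions. \emph{J. Math. Imaging Vision}, 51:311--325, 2015.
\bibitem{LorVer11} I.~Loris and C.~Verhoeven. On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty. \emph{Inverse Problems}, 27:125007, 2011.
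\bibitem{vN51} J.~von Neumann. Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes. \emph{Math. Nachr.}, 4:258--281, 1951.
\bibitem{Roc76} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.
\bibitem{RVV15} L.~Rosasco, S.~Villa, and B.~C. V\~u. Stochastic inertial primal-dual algorithms. arXiv:1507.00852, 2015.
\bibitem{Rud99} M.~Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72, 1999.
\bibitem{RudVer07} M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM}, 54(4), 2007.
\bibitem{RyuTay20} E.~K. Ryu, A.~B. Taylor, C.~Bergeling, and P.~Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.}, 30:2251--2271, 2020.
\bibitem{SalZyg54} R.~Salem and A.~Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301, 1954.
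\bibitem{Vu13} B.~C. V\~u. A splitting algorithm for dual monotone inclusions involving cocoercive operators. \emph{Adv. Comput. Math.}, 38:667--681, 2013.
\end{thebibliography}
}

\appendix
\section{Proofs}

Intervals of time are sets of consecutive integers, and $\Delta x_t=x_t-x_{t-1}$. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise they depend at most on $\kappa$.

\subsection{Preliminary estimates}

Fix $N\geq4$. For a random variable $X$ and a number $y\geq0$, we write $X\prec y$ if
\[
\|X\|_{L^q}\leq Cq^Cy\quad\text{for all }q\geq2\log N.
\]
This relation is preserved by sums, by products of a bounded number of factors, and by maxima of at most $N^C$ variables with a common bound. By Markov's inequality, it implies that $|X|\leq C(\log N)^Cy$ with probability at least $1-N^{-2}$. We say that a centered random vector $\eta$ has \emph{type} $S$ if $\|\scal\eta u\|_{L^q}\leq Cq^C\scal{Su}{u}^{1/2}$ for all $u$ and all $q\geq2$.

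\begin{lemma}
\label{l:mom}
Let $\eta_1,\ldots,\eta_n$, with $n\leq4N$, be independent and of type $S$, where $S$ is positive and trace class.
\begin{enumerate}
\item[\rm(i)] For real numbers $c_k$, the vector $\sum_kc_k\eta_k$ has type $(\sum_kc_k^2)S$.
\item[\rm(ii)] $(\E\|\eta_k\|^q)^{1/q}\leq Cq^C(\tr S)^{1/2}$ for $q\geq2$.
\item[\rm(iii)] Let $h\geq1$. A sum of at most $s$ terms $\pm\scal{\eta_k}{\eta_{k+h}}$, with distinct $k$ and fixed signs, is $\prec(s\|S\|\tr S)^{1/2}$.
\item[\rm(iv)] The operator norm of the Gram matrix $(\scal{\eta_k}{\eta_l})_{k,l}$ is $\prec\tr S+n\|S\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For real martingale differences $m_k$ and $q\geq2$, Burkholder's inequality \cite{Bur73} gives $\|\sum_km_k\|_{L^q}\leq Cq(\sum_k\|m_k\|_{L^q}^2)^{1/2}$. This proves (i). For (ii), expand $\|\eta_k\|^2$ in an orthonormal basis and use the triangle inequality in $L^{q/2}$. The terms in (iii) are martingale differences. Conditioning on $\eta_k$ and using (ii), each has $L^q$ norm at most $Cq^C(\|S\|\tr S)^{1/2}$, which proves (iii).

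The norm in (iv) is $X=\|\sum_k\eta_k\otimes\eta_k\|$. Rudelson's inequality \cite{Rud99,RudVer07} states that, for fixed vectors $u_1,\ldots,u_n$ and independent fair signs $\epsilon_k$,
\[
\Big(\E\Big\|\sum_k\epsilon_ku_k\otimes u_k\Big\|^q\Big)^{1/q}\leq C\sqrt{q+\log n}\,\max_k\|u_k\|\,\Big\|\sum_ku_k\otimes u_k\Big\|^{1/2}.
\]
Symmetrization, the Cauchy--Schwarz inequality and (ii) then give, for $q\geq2\log N$,
\[
\|X\|_{L^q}\leq Cn\|S\|+Cq^C(\tr S)^{1/2}\|X\|_{L^q}^{1/2}.
\]
This implies (iv).
\end{proof}

\begin{lemma}
\label{l:exp}
We have $\limsup_N\log\Theta_N/\log N=a^*$. Moreover, $\Theta_{N'}\leq C\Theta_N$ for $N\leq N'\leq4N$.
\end{lemma}

\begin{proof}
The second claim holds because $\tau_d$ is nonincreasing. Let $q\leq1$ satisfy $\sum_i\lambda_i^q<+\infty$. Then $\lambda_d=O(d^{-1/q})$, and so $\tau_d\leq\lambda_d^{1-q}\sum_i\lambda_i^q=O(d^{1-1/q})$. After substitution in \eqref{e:Theta}, each term is a power of $d$, which is largest at $d=1$ or $d=\sqrt N$. Hence $\Theta_N=O(N^{7/12}+N^{1-1/(4q)})$, and the upper limit is at most $a^*$.

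Conversely, $\Theta_N\geq N^{7/12}\sqrt{\tau_1}$. If $\Theta_N=O(N^a)$ with $a<1$, taking $N=d^2$ gives $\tau_d=O(d^{4a-3})$. Then $\lambda_{2d}\leq\tau_d/d=O(d^{4a-4})$, so $p\leq1/(4-4a)$. Thus $a\geq a^*$.
\end{proof}

\subsection{Sequences with a nearly invariant Gram matrix}

In this subsection $N=M^2$, where $M\geq2$ is a power of two. For sequences $(x_t)_{t\geq0}$ and $(\phi_t)_{t\geq1}$ in a Hilbert space, set
\begin{equation}
\label{e:nu}
\nu(s,t)=\scal{x_s}{x_t}-\scal{x_{s-1}}{x_{t-1}}-\scal{\phi_s}{x_t}-\scal{\phi_t}{x_s}\qquad(s,t\geq1).
\end{equation}
We say that $x$ is \emph{$R$-regular with forcing $\phi$} if
\begin{equation}
\label{e:reg}
\sup_t\|x_t\|\leq R,\qquad\sum_t\|\Delta x_t\|^2\leq R^2,\qquad\sup_{h\geq0}\sum_s|\nu(s,s+h)|\leq R^2.
\end{equation}
The forcing is measured by
\[
\|\phi\|_*=\sup_{\mathcal J}\Big(\sum_{J\in\mathcal J}\Big\|\sum_{t\in J}\phi_t\Big\|^2\Big)^{1/2},
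\]
where $\mathcal J$ ranges over the families of disjoint intervals of length at most $M$. The next proposition is the main estimate.

\begin{proposition}
\label{p:main}
Suppose that $\sigma_t\leq1$ for $t\leq N$. There is a random variable $K\geq1$ with $K\prec1$, depending only on $e_1,\ldots,e_N$, with the following property. Let $x$ be any $R$-regular sequence with forcing $\phi$ in a Hilbert space $\mathcal X$, and let $E\colon\NS\to\mathcal X$ be linear and bounded. Then, for every interval $I\subset[1,N]$ and every integer $h\geq-\min I$,
\begin{equation}
\label{e:key}
\Big|\sum_{t\in I}\scal{Ee_t}{x_{t+h}}\Big|\leq K\|E\|\Big(\Theta_NR+\big(\tau_1N^{5/4}\|\phi\|_*R\big)^{1/2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\|E\|=1$. There are at most $N^2$ intervals, so it suffices to treat a fixed $I$, with first element $t_0$. For $0\leq i<N$, put $e_i'=e_{t_0+i}$ if $t_0+i\in I$, and $e_i'=0$ otherwise. Shifting $x$ and $\phi$ to the left preserves \eqref{e:reg} and does not increase $\|\phi\|_*$. It is therefore enough to bound $\sum_i\scal{Ee_i'}{x_i}$ for all $R$-regular $x$.

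\emph{Step 1: separating time scales.}
Telescoping along the indices $m\lfloor i/m\rfloor$, for $m=1,2,4,\ldots,M$, gives
\begin{equation}
\label{e:chain}
\sum_i\scal{Ee_i'}{x_i}=\sum_{m}\ \sum_{0\leq k<N/m}\scal{E\eta_k^m}{X^m_{km}}.
\end{equation}
For $m=M$ we have set $X_t^m=x_t$ and $\eta_k^m=\sum_{km\leq i<(k+1)m}e_i'$. For $m<M$ we have set $X_t^m=x_{t+m}-x_t$, with $\eta_k^m=\sum_{(k+1)m\leq i<(k+2)m}e_i'$ for even $k$ and $\eta_k^m=0$ for odd $k$.

Fix $m$, drop the superscript, and put $n=N/m\geq M$. The $\eta_k$ are independent and of type $m\Sigma$. The sequence $X$ is $2R$-regular with a forcing $\psi$ such that $\|\psi\|_*\leq2\|\phi\|_*$. Indeed, for $m<M$ take $\psi_t=\phi_{t+m}-\phi_t$; the defect \eqref{e:nu} of $X$ is then
\[
\nu_X(s,t)=\nu(s+m,t+m)-\nu(s+m,t)-\nu(s,t+m)+\nu(s,t).
\]
Moreover,
\begin{equation}
\label{e:X2}
\sum_{0\leq k<2n}\|X_{km}\|^2\leq2mR^2.
\end{equation}
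For $m=M$ this follows from the first bound in \eqref{e:reg}, and for $m<M$ from the second.

\emph{Step 2: separating the spectrum.}
For $d=1,2,4,\ldots,M/2$, let $\NS_d$ be spanned by the eigenvectors associated with the nonzero $\lambda_i$, $d\leq i<2d$. Let $\Pi$ be the projection onto the orthogonal complement of all these spaces. By \eqref{e:X2}, the vectors $\Pi\eta_k$ contribute at most $(2m\sum_k\|\Pi\eta_k\|^2)^{1/2}R$ to \eqref{e:chain}. The coefficient of $R$ is $\prec(MN\tau_M)^{1/2}\leq\Theta_N$.

It remains to treat the projection of $\eta_k$ on one space $\NS_d$. We denote it again by $\eta_k$. It has type $m\lambda_d\Id$ on a space of dimension at most $d$.

\emph{Step 3: shifting.}
Set $u_t=\sum_{k<n}\eta_k\otimes X_{km+t}$, an element of the Hilbert tensor product. Expanding in an orthonormal basis of $\NS_d$ gives
\begin{equation}
\label{e:trace}
\Big|\sum_k\scal{E\eta_k}{X_{km}}\Big|^2\leq d\,\|u_0\|^2.
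\end{equation}
We compare $u_0$ with its shifts $u_{jm}$, $0\leq j<s$, where
\[
s=\big\lfloor\min\{M^{2/3}d^{-1/3},\,M/d\}\big\rfloor\geq1.
\]
Put $\eta_k=0$ outside $0\leq k<n$. For $0\leq j\leq s$, define the matrix $Q^j$ and the number $\Gamma$ by
\[
Q^j_{kl}=\sum_{0\leq i<j}\scal{\eta_{k-i}}{\eta_{l-i}}\quad(0\leq k,l<2n),\qquad
\Gamma=\sum_{|h|<n}\ \max_{j,k}|Q^j_{k,k+h}|.
\]
Both $Q^j$ and $Q^s-Q^j$ are positive semidefinite, so $\|Q^j\|\leq\|Q^s\|$. By \eqref{e:X2},
\begin{equation}
\label{e:avg}
\sum_{0\leq j<s}\|u_{jm}\|^2=\sum_{k,l}Q^s_{kl}\scal{X_{km}}{X_{lm}}\leq2m\|Q^s\|R^2.
\end{equation}
On the other hand, summing $\|u_t\|^2-\|u_{t-1}\|^2$ over $1\leq t\leq jm$ and using \eqref{e:nu},
\begin{equation}
\label{e:shift}
\|u_{jm}\|^2-\|u_0\|^2=\sum_{k,l}Q^j_{kl}\sum_{i=1}^m\Big(2\scal{\psi_{km+i}}{X_{lm+i}}+\nu_X(km+i,lm+i)\Big).
\end{equation}
For a fixed value of $l-k$, the pairs $(km+i,lm+i)$ are distinct and lie on one diagonal. Hence the terms containing $\nu_X$ contribute at most $4\Gamma R^2$ in absolute value.

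For the other terms put $\Psi_{k,i}=\sum_{i'=i}^m\psi_{km+i'}$, so that
\[
\sum_{i=1}^m\scal{\psi_{km+i}}{X_{lm+i}}=\scal{\Psi_{k,1}}{X_{lm}}+\sum_{i=1}^m\scal{\Psi_{k,i}}{\Delta X_{lm+i}}.
\]
For each $i$ we have $\sum_k\|\Psi_{k,i}\|^2\leq\|\psi\|_*^2$. These terms therefore contribute at most
\[
2\|Q^s\|\|\psi\|_*\Big(\sqrt{2m}\,R+\sum_{i=1}^m\Big(\sum_l\|\Delta X_{lm+i}\|^2\Big)^{1/2}\Big)\leq C\|Q^s\|\sqrt m\,\|\phi\|_*R.
\]
Averaging \eqref{e:shift} over $0\leq j<s$ and using \eqref{e:avg}, we obtain the deterministic inequality
\begin{equation}
\label{e:u0}
\|u_0\|^2\leq C\Big(\frac ms\|Q^s\|+\Gamma\Big)R^2+C\|Q^s\|\sqrt m\,\|\phi\|_*R.
\end{equation}

\emph{Step 4: the size of $\Gamma$ and $Q^s$.}
These quantities depend only on the noise. By Lemma~\ref{l:mom}, $Q^j_{kk}\prec m\lambda_dsd$, and $Q^j_{kl}\prec m\lambda_d\sqrt{sd}$ for $k\neq l$. Since $sd\leq M\leq n$,
\begin{equation}
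\label{e:Gamma}
\Gamma\prec N\lambda_d\sqrt{sd}.
\end{equation}
For a real sequence $c$, the quadratic form of $Q^s$ is $\sum_{j<s}\|\sum_kc_{k+j}\eta_k\|^2$. For $0\leq b<\lceil n/s\rceil$, define two sequences on the cyclic group of order $2s$:
\[
c^b_i=c_{bs+i}\quad(0\leq i<2s),\qquad
\eta^b_i=\eta_{bs+i}\quad(0\leq i<s),\qquad\eta^b_i=0\quad(s\leq i<2s).
\]
For $0\leq j<s$ we have $\sum_kc_{k+j}\eta_k=\sum_b\sum_ic^b_{i+j}\eta_i^b$. Denote by a hat the unnormalized discrete Fourier transform, and let $H(\omega)$ be the matrix whose columns are the vectors $\widehat{\eta^b}(-\omega)$. Parseval's identity bounds the quadratic form by
\[
\frac1{2s}\sum_\omega\Big\|\sum_b\widehat{c^b}(\omega)\,\widehat{\eta^b}(-\omega)\Big\|^2\leq2\|c\|^2\max_\omega\|H(\omega)\|^2.
\]
The real part of $H(\omega)$ has independent columns of type $sm\lambda_d\Id$, and so does the imaginary part. Lemma~\ref{l:mom}(iv) gives $\|H(\omega)\|^2\prec sm\lambda_d(d+\lceil n/s\rceil)$. Hence
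\begin{equation}
\label{e:Q}
\|Q^s\|\prec N\lambda_d.
\end{equation}

Finally, $m/s\leq2((Md)^{1/3}+d)$ and $\sqrt{sd}\leq(Md)^{1/3}$. By \eqref{e:u0}--\eqref{e:Q}, there is $K'\prec1$, depending only on the noise, such that
\[
d\,\|u_0\|^2\leq K'd\lambda_d\Big(\big(N^{7/6}d^{1/3}+Nd\big)R^2+N^{5/4}\|\phi\|_*R\Big).
\]
We have $d\lambda_d\leq2\tau_{\lceil d/2\rceil}$ and $d\lambda_d\leq\tau_1$. Thus the right-hand side is at most $CK'(\Theta_N^2R^2+\tau_1N^{5/4}\|\phi\|_*R)$. Using \eqref{e:trace} and summing over the $O(\log^2N)$ pairs $(m,d)$ proves \eqref{e:key}.
\end{proof}

To handle errors that depend on the iterate, we need regularity to be stable under products.

\begin{lemma}
\label{l:tensor}
Let $x$ and $x'$ be $R$-regular with forcings $\phi$ and $\phi'$. Then $(x_t\otimes x_t')_t$ is $3R^2$-regular with forcing $\phi_t\otimes x_t'+x_t\otimes\phi_t'$.
\end{lemma}

\begin{proof}
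The first two bounds in \eqref{e:reg} are immediate. Put $G(s,t)=\scal{x_s}{x_t}$ and $\delta G(s,t)=G(s,t)-G(s-1,t-1)$, and use primes for the same quantities for $x'$. The defect \eqref{e:nu} of the product is $\nu G'+G\nu'-\delta G\,\delta G'$. We have $|G|\leq R^2$ and $|\delta G(s,t)|\leq R(\|\Delta x_s\|+\|\Delta x_t\|)$. So the absolute sum of the defect along any diagonal is at most $R^4+R^4+4R^4$.
\end{proof}

\subsection{Proofs of the upper bounds}

Equip $\KK$ with the scalar product $\scal{\cdot}{U^{-1}\cdot}$. Then $UA$ is maximally monotone and, by \eqref{e:coco}, $UB$ is $\beta$-cocoercive. After composing $E_0$ and $E_1$ with $U$, we may thus assume that $U=\Id$. In the deterministic estimates of this subsection, constants depend only on $\alpha$ and $\beta$.

Fix $\ow\in\PP$ and regard $\KK$ as a subspace of $\KK\oplus\RR$. Define a bounded map $E$ from $\NS$ to the Hilbert--Schmidt operators on $\KK\oplus\RR$ by
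\[
(Ee)(x,t)=-(1-\alpha)^{-1}\big((E_1e)(x+t\ow)+tE_0e\big).
\]
Since $\Id-B$ is nonexpansive, \eqref{e:main} can be written as
\begin{equation}
\label{e:const}
w_n=J_A\big(\bar z_n-B\bar z_n+(1-\alpha)\varepsilon_n\big),\qquad\bar z_n=w_{n-1}+\alpha\Delta w_{n-1},
\end{equation}
where
\begin{equation}
\label{e:eps}
\|\varepsilon_n-(Ee_n)(z_n-\ow,1)\|\leq C|\alpha_n-\alpha|\,\|\Delta w_{n-1}\|.
\end{equation}

We first recall the energy inequality for inertial methods, in the manner of \cite{AlvAtt01,LorPoc15}. Let $(w,\varepsilon)$ and $(w',\varepsilon')$ both satisfy \eqref{e:const}. Put $y_n=w_n-w_n'$ and $\gamma=1-1/(2\beta)$. Monotonicity of $A$ and the consequence $\scal{Bz-Bz'}{y}\geq-\|y-(z-z')\|^2/(4\beta)$ of cocoercivity give
\[
\|y_n\|^2\leq\|y_{n-1}+\alpha\Delta y_{n-1}\|^2-\gamma\|\Delta y_n-\alpha\Delta y_{n-1}\|^2+2(1-\alpha)\scal{\varepsilon_n-\varepsilon_n'}{y_n}.
\]
The first square on the right equals $(1+\alpha)\|y_{n-1}\|^2-\alpha\|y_{n-2}\|^2+\alpha(1+\alpha)\|\Delta y_{n-1}\|^2$. The second is at least $(1-\alpha)(\|\Delta y_n\|^2-\alpha\|\Delta y_{n-1}\|^2)$. Rearranging and dividing by $1-\alpha$, we get
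\begin{equation}
\label{e:energy}
\Lambda_n(y)+\theta'\|\Delta y_{n-1}\|^2\leq\Lambda_{n-1}(y)+2\scal{\varepsilon_n-\varepsilon_n'}{y_n},
\end{equation}
where
\begin{gather*}
\Lambda_n(y)=\Big\|y_n+\frac\alpha{1-\alpha}\Delta y_n\Big\|^2+\theta\|\Delta y_n\|^2,\\
\theta=\gamma-\frac\alpha{(1-\alpha)^2},\qquad\theta'=\frac{\gamma(1-\alpha)^2-\alpha(1+\alpha)}{1-\alpha}.
\end{gather*}
Both $\theta$ and $\theta'$ are positive by \eqref{e:alpha}. The constant sequence $\ow$ satisfies \eqref{e:const} with zero errors. We abbreviate $\Lambda_n=\Lambda_n(w-\ow)$.

\begin{lemma}
\label{l:block}
Let $N\geq4$ and suppose that $\sigma_t\leq1$ for $t\leq N$. There is a positive random variable $\Omega\prec\Theta_N$, depending only on $e_1,\ldots,e_N$ and satisfying $\Omega\geq\max_{t\leq N}\|e_t\|$, with the following property. For every instance, every $\ow\in\PP$ and every initial pair $(w_{-1},w_0)$, if
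\[
\delta:=\|E\|\Omega+\sum_{n\leq N}|\alpha_n-\alpha|\leq\delta_0,
\]
then, for every interval $I\subset[1,N]$,
\begin{equation}
\label{e:block}
\Big|\sum_{n\in I}\scal{\varepsilon_n}{w_n-\ow}\Big|\leq C\delta(1+\Lambda_0).
\end{equation}
Here $\delta_0\in\,]0,1]$ and $C$ depend only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
After time $N$, set $e_n=0$ and continue \eqref{e:const} with $\varepsilon_n=0$. By Lemma~\ref{l:exp}, we may then increase $N$ to the next power of four, $N=M^2$. Let $\mu$ be the maximum of $|J|^{-1/2}\|\sum_{t\in J}e_t\|$ over all intervals $J\subset[1,N]$. By Lemma~\ref{l:mom}, $\mu\prec\sqrt{\tau_1}$. With $K$ as in Proposition~\ref{p:main}, set
\[
\Omega=\max\big\{K\Theta_N,\ (K^2\tau_1N^{7/4}\mu)^{1/3},\ \mu\sqrt N\big\}.
\]
Since $\Theta_N\geq N^{7/12}\sqrt{\tau_1}$, we have $\Omega\prec\Theta_N$. Also $\sum_t\|e_t\|^2\leq\Omega^2$.

Define
\[
\mathcal E=\sup_{I,h}\Big|\sum_{t\in I}\scal{\varepsilon_t}{w_{t+h}-\ow}\Big|,\qquad\rho^2=1+\Lambda_0+\mathcal E,
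\]
where $I\subset[1,N]$ is an interval and $h\geq-\min I$. The supremum is finite, because \eqref{e:energy} shows that the continued sequence is bounded. Summing \eqref{e:energy} gives
\begin{equation}
\label{e:rho}
\sup_{n\geq0}\Lambda_n+\sum_{n\geq0}\|\Delta w_n\|^2\leq C\rho^2.
\end{equation}
In $\KK\oplus\RR$, set
\[
x_t=\Big(w_t-\ow+\frac\alpha{1-\alpha}\Delta w_t,\ 1\Big),\qquad\phi_t=(Ee_t)x_t.
\]
We have $\|(z_t-\ow,1)-x_t\|\leq C(\|\Delta w_t\|+\|\Delta w_{t-1}\|)$. So \eqref{e:eps}, \eqref{e:rho} and the Cauchy--Schwarz inequality give $\sum_t\|\varepsilon_t-\phi_t\|\leq C\delta\rho$ and $\sum_t\|\phi_t\|^2\leq C\delta^2\rho^2$. Consequently, for every integer $h$,
\begin{equation}
\label{e:replace}
\sum_{t\geq\max\{1,-h\}}\big|\scal{\varepsilon_t}{w_{t+h}-\ow}-\scal{\phi_t}{x_{t+h}}\big|\leq C\delta\rho^2.
\end{equation}

We claim that $x$ is $C\rho$-regular with forcing $\phi$. This is where we use that the operator does not change with time: every shift of $(w,\varepsilon)$ again satisfies \eqref{e:const}. Let $y_n$ be either $w_n-\ow$ or $w_{n+h}-w_n$, with $h\geq1$. Let $\tilde\varepsilon_n$ be $\varepsilon_n$ or $\varepsilon_{n+h}-\varepsilon_n$ accordingly. By \eqref{e:energy}, the numbers
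\[
S_n=\Lambda_{n-1}(y)-\Lambda_n(y)+2\scal{\tilde\varepsilon_n}{y_n}
\]
are nonnegative. Their sum is at most $\Lambda_0(y)+8\mathcal E\leq C\rho^2$. In the first case $-S_n$ agrees with $\nu(n,n)$, and in the second with
\[
\nu(n,n)+\nu(n+h,n+h)-2\nu(n,n+h),
\]
up to the terms $\theta\|\Delta y_n\|^2$, $\theta\|\Delta y_{n-1}\|^2$ and those estimated in \eqref{e:replace}. All these terms have absolute sum at most $C\rho^2$. Hence $\sum_n|\nu(n,n+h)|\leq C\rho^2$ for all $h\geq0$. With \eqref{e:rho}, this proves the claim.

Identifying Hilbert--Schmidt operators with tensors, we have $\scal{\phi_t}{x_{t+h}}=\scal{Ee_t}{x_{t+h}\otimes x_t}$. By Lemma~\ref{l:tensor}, for $i,j\geq0$ the sequence $(x_{t+i}\otimes x_{t+j})_{t\geq0}$ is $C\rho^2$-regular. Its forcing $\psi$ is the sum of two sequences of the form $Y_te_{t+l}$, with $l\in\{i,j\}$, where the linear operators $Y_t$ satisfy
\[
\sup_t\|Y_t\|^2+\sum_t\|\Delta Y_t\|^2\leq C\|E\|^2\rho^4.
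\]
Such a sequence vanishes for $t>N$. For an interval $J\subset[1,N]$ of length at most $M$, summation by parts gives
\[
\Big\|\sum_{t\in J}Y_te_{t+l}\Big\|^2\leq2\mu^2|J|\Big(\sup_t\|Y_t\|^2+M\sum_{t\in J}\|\Delta Y_t\|^2\Big).
\]
Summing over disjoint intervals and using $M^2=N$, we get $\|\psi\|_*\leq C\|E\|\mu\sqrt N\rho^2$.

Proposition~\ref{p:main}, applied to these product sequences, and \eqref{e:replace} now give
\[
\mathcal E\leq C\big(\delta+\|E\|\Omega+(\|E\|\Omega)^{3/2}\big)\rho^2\leq C\delta(1+\Lambda_0+\mathcal E).
\]
If $\delta_0$ is small enough, the last term can be absorbed on the left, and \eqref{e:block} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Choose $c>0$ with $\sigma_n\leq cn^{-a}$, and put $s_k=c2^{-ak}$. For $k\geq2$, let $\Omega_k$ be given by Lemma~\ref{l:block} for the errors $e_{2^k+t}/s_k$, $1\leq t\leq2^k$. Since $\E\,\Omega_k\leq Ck^C\Theta_{2^k}$ and $a>a^*$, Lemma~\ref{l:exp} shows that the event
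\[
\sum_ks_k\Omega_k<+\infty
\]
has probability one. It depends only on the noise, and on it $e_n\to0$. The rest of the proof is deterministic.

Fix an instance and $\ow\in\PP$. The numbers
\[
\delta_k=\|E\|s_k\Omega_k+\sum_{2^k<n\leq2^{k+1}}|\alpha_n-\alpha|
\]
are summable. So, for large $k$, Lemma~\ref{l:block} applies to the block $2^k<n\leq2^{k+1}$, with $s_kE$ in place of $E$. Together with \eqref{e:energy}, it gives
\[
1+\Lambda_{2^{k+1}}\leq(1+C\delta_k)(1+\Lambda_{2^k}).
\]
Hence $(\Lambda_{2^k})_k$ is bounded. Using \eqref{e:block} again, the series $\sum_n\scal{\varepsilon_n}{w_n-\ow}$ converges. Now \eqref{e:energy} implies that $\Lambda_n$ converges and that $\sum_n\|\Delta w_n\|^2<+\infty$. Therefore $\|w_n-\ow\|$ converges, for every $\ow\in\PP$.

It follows that $\varepsilon_n\to0$ and $w_n-\bar z_n\to0$. By \eqref{e:const},
\[
u_n:=\bar z_n-w_n+Bw_n-B\bar z_n+(1-\alpha)\varepsilon_n\in(A+B)w_n,\qquad u_n\to0.
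\]
Since $A+B$ is maximally monotone, every weak sequential cluster point of $(w_n)$ lies in $\PP$. Opial's lemma \cite{livre1} gives weak convergence to some $\ow\in\PP$. Finally, $\beta\|Bw_n-B\ow\|^2\leq\scal{u_n}{w_n-\ow}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}]
With probability at least $1-N^{-2}$ we have $\Omega\leq C(\log N)^C\Theta_N$, with $C$ depending only on $\kappa$. If $E_0=0$, the result follows from \eqref{e:energy}. Otherwise, for $c>0$, the sequence $(cw_n)$ is generated by the instance with operators $cA(\cdot/c)$, $cB(\cdot/c)$ and $cE_0$, and the same $\alpha$ and $\beta$. Choose $c=\delta_0/(\|E\|\Omega)$. Lemma~\ref{l:block} and \eqref{e:energy} give $c^2\Lambda_n\leq C(1+c^2\Lambda_0)$ for $n\leq N$. It remains to note that $\|w_n-\ow\|^2\leq C\Lambda_n$ and $\Lambda_0=\|w_0-\ow\|^2$, and to return to the original norm.
\end{proof}

\subsection{Proof of the lower bounds}

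We use the data \eqref{e:hard}. Write $\dot y_t=y_{t+1}-y_t$ and $\ddot y_t=\dot y_{t+1}-\dot y_t$. Call $(y_t)_{t\in\mathbb Z}$ a \emph{test sequence} in $\HH$ if it vanishes outside $[3,N-1]$ and, for all $s,t$,
\begin{equation}
\label{e:test}
\|y_t\|\leq1,\qquad\|\dot y_t\|^2+\|\ddot y_t\|+\big|\scal{y_{s+1}}{y_{t+1}}-\scal{y_s}{y_t}\big|\leq C_0/N.
\end{equation}
Here $C_0$ is an absolute constant, fixed in the proof of Lemma~\ref{l:test}. The first lemma turns the correlation of the errors with a test sequence into a displacement of the primal iterates.

\begin{lemma}
\label{l:cone}
For each test sequence $y$ there is a cone $\CC$ with $N-1$ generators such that, for all errors $e_t\in\NS$, both \eqref{e:pd1} and \eqref{e:pd2} satisfy
\[
-\sum_t\scal{e_t}{y_t}\leq C\max_{1\leq t\leq N}\big(\|w_t\|+\|e_t\|\big).
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\vartheta=1$ for the first class and $\vartheta=0$ for the second, and put $\oa=1-\alpha$. For a sequence $c$, write
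\[
Tc_t=c_t-(1+\alpha)c_{t-1}+\alpha c_{t-2},\qquad
T^*c_t=c_t-(1+\alpha)c_{t+1}+\alpha c_{t+2}=-\oa\dot c_t+\alpha\ddot c_t.
\]
Choose a unit vector $u\in\HH$ orthogonal to $\NS$ and to all the $y_t$. For a constant $H>0$, set
\[
x_t=y_t+H\Big(1+\frac tN\Big)u,\qquad
p_t=(-2\oa\dot x_t,\ y_t),\qquad
q_t=\Big(\frac{x_t+\vartheta\oa\dot x_t}2,\ T^*y_t\Big).
\]
Let $\CC$ be the convex cone generated by $p_1,\ldots,p_{N-1}$. For $1\leq s,t<N$,
\begin{align*}
\scal{q_s}{p_t}&=-\oa\big(\scal{x_s}{\dot x_t}+\scal{\dot y_s}{y_t}\big)-\vartheta\oa^2\scal{\dot x_s}{\dot x_t}+\alpha\scal{\ddot y_s}{y_t}\\
&\leq-\oa\big(\scal{y_s}{\dot y_t}+\scal{\dot y_s}{y_t}\big)+\frac{2C_0-\oa H^2}N.
\end{align*}
The last bracket equals $\scal{y_{s+1}}{y_{t+1}}-\scal{y_s}{y_t}-\scal{\dot y_s}{\dot y_t}$, which is at most $2C_0/N$ in absolute value. Since $\oa\geq2/3$, the choice $H^2=6C_0$ gives
\begin{equation}
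\label{e:polar}
q_s\in\CC^\ominus\qquad(1\leq s<N).
\end{equation}

Now write $v_t=(v_t^1,v_t^2)$. The dual step is a projection onto $\CC$. So $v_t\in\CC$, and the residual $n_t$ of this projection belongs to $\CC^\ominus$. The two algorithms read
\begin{align}
\label{e:primal}
-e_t&=Tw_t+\tfrac12v_t^1-\tfrac\vartheta2Tv_t^1,\\
\label{e:dual}
n_t&=\Big(\tfrac12w_t+\tfrac\vartheta2Tw_t-\tfrac{3+\vartheta}4Tv_t^1,\ -Tv_t^2\Big).
\end{align}
Let $r=\max_{1\leq t\leq N}(\|w_t\|+\|e_t\|)$. Then $\|v_t^1\|\leq Cr$ for $t<N$. If $\vartheta=0$, this is immediate from \eqref{e:primal}. If $\vartheta=1$, it follows by induction from $(1+\alpha)v_{t-1}^1=\alpha v_{t-2}^1-2(e_t+Tw_t)$.

In what follows, sums run over $1\leq t<N$. We have $\|x_t\|\leq C$ for $|t|\leq N+2$, and $\|\ddot x_t\|\leq C_0/N$. For $c=w$ or $c=v^1$, summation by parts therefore gives
\[
\sum_t\scal{Tc_t}{x_t}=-\oa\sum_t\scal{c_t}{\dot x_t}+O(r),\qquad\sum_t\scal{Tc_t}{\dot x_t}=O(r).
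\]
Because of the support of $y$, we also have the exact identity $\sum_t\scal{Tv_t^2}{y_t}=\sum_t\scal{v_t^2}{T^*y_t}$. Pairing \eqref{e:primal} with $x_t$ and \eqref{e:dual} with $p_t$, we get
\begin{align*}
-\sum_t\scal{e_t}{y_t}&=\sum_t\Big(-\oa\scal{w_t}{\dot x_t}+\tfrac12\scal{v_t^1}{x_t+\vartheta\oa\dot x_t}\Big)+O(r),\\
\sum_t\scal{n_t}{p_t}&=\sum_t\Big(-\oa\scal{w_t}{\dot x_t}-\scal{v_t^2}{T^*y_t}\Big)+O(r).
\end{align*}
Subtracting,
\[
-\sum_t\scal{e_t}{y_t}=\sum_t\scal{n_t}{p_t}+\sum_t\scal{v_t}{q_t}+O(r).
\]
The first sum on the right is nonpositive since $n_t\in\CC^\ominus$. The second is nonpositive by \eqref{e:polar}.
\end{proof}

\begin{lemma}
\label{l:test}
Suppose that $0<\sigma\leq\sigma_t\leq C_1\sigma$ for $N/4\leq t\leq N$. For $N\geq C$, with probability at least $1-CN^{-1/2}$, there is a test sequence such that
\[
-\sum_t\scal{e_t}{y_t}\geq\sigma\Theta_N(\log N)^{-C}.
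\]
Here $C$ depends only on $\kappa$ and $C_1$.
\end{lemma}

\begin{proof}
Let $M=\lfloor\sqrt N\rfloor$, let $d\leq M$ attain the maximum in \eqref{e:Theta}, and put $\tau=\tau_d>0$. The numbers $\mu_i=\min\{\lambda_i,\tau/d\}$ satisfy $\tau\leq\sum_i\mu_i\leq2\tau$. For the lower bound, use the first $d$ terms if $\lambda_d\geq\tau/d$, and the terms with $i\geq d$ otherwise. Let $P$ act as $\sqrt{\mu_i/\lambda_i}$ on the $i$th eigenvector of $\Sigma$, and as zero on the kernel. Then $0\leq P\leq\Id$ and $\tr(P\Sigma)\geq\tau$. The vectors
\[
Y_k=-\frac1{\sqrt{M\tau}}\sum_{kM<t\leq(k+1)M}P\xi_t\qquad(0\leq k\leq2M)
\]
are independent. They have type $S=P\Sigma P/\tau$, where $\tr S\leq2$ and $\|S\|\leq1/d$.

\emph{Step 1: a short sequence.}
Put
\[
L=\lceil M^{2/3}d^{-1/3}\rceil,\qquad\epsilon=\max\big\{L^{-1/2},\,(d/M)^{1/2}\big\},\qquad K=(\log N)^C,
\]
with $C$ large. We claim that, with probability at least $1-CN^{-2}$, there are unit vectors $Z_k'\in\NS\oplus\ell^2$, $M/2<k<M$, whose components in $\NS$ are $\epsilon Y_k/K$ and which satisfy
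\begin{equation}
\label{e:short}
\big|\scal{Z'_{k+1}}{Z'_{l+1}}-\scal{Z'_k}{Z'_l}\big|\leq1/M
\end{equation}
whenever all indices are in this range.

Suppose first that $\epsilon^2=d/M$. By Lemma~\ref{l:mom}(iv), the Gram matrix $G$ of the $Y_k$ satisfies $\epsilon^2\|G\|\leq K^2$ with the required probability. Then $\Id-\epsilon^2G/K^2$ is the Gram matrix of some vectors in $\ell^2$. Appending these to the vectors $\epsilon Y_k/K$ gives an orthonormal sequence, for which \eqref{e:short} is trivial.

Suppose now that $\epsilon^2=1/L$. For large $N$ we have $L\leq M/2$. Consider the sliding windows
\[
\tilde Z_k=\Big(L^{-1/2}\big(1-|j|/L\big)^{1/2}Y_{k+j}\Big)_{|j|<L}.
\]
We identify the coordinate $j=0$ with $\NS$ and embed the other coordinates in $\ell^2$. Then $\|\tilde Z_k\|\leq\max_i\|Y_i\|\prec1$. For $k\neq l$, Lemma~\ref{l:mom}(iii) gives
\[
\scal{\tilde Z_{k+1}}{\tilde Z_{l+1}}-\scal{\tilde Z_k}{\tilde Z_l}
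=\frac1{L^2}\Big(\sum_{j=1}^L-\sum_{j=1-L}^0\Big)\scal{Y_{k+j}}{Y_{l+j}}\prec L^{-3/2}d^{-1/2}\leq\frac1M.
\]
Divide $\tilde Z_k$ by $K$, and bring its norm up to one by adding a component in a new orthogonal direction, different for each $k$. These components do not affect the scalar products with $k\neq l$. This proves the claim.

Let $\chi_k$ be the distance from $k/M$ to the complement of $]1/2,1[$. Set $Z_k=\chi_kZ_k'$ for $M/2<k<M$, and $Z_k=0$ for all other integers $k$. Since $|\chi_{k+1}-\chi_k|\leq1/M$, the sequence $(Z_k)$ satisfies \eqref{e:short} for all $k,l\in\mathbb Z$, with $3/M$ on the right.

\emph{Step 2: slowing down time.}
Fix a nonzero smooth function $\varphi\colon\RR\to[0,1]$ supported in $]1/2,1[$. Set $\zeta(u)=\sum_k\varphi(u-k)Z_k$, and define
\[
y_t\in L^2([0,1];\NS\oplus\ell^2),\qquad y_t(u)=\zeta(t/M+u).
\]
Embed $\NS$ isometrically in this space by $e\mapsto\sqrt2\,1_{[0,1/2]}e$. The orthogonal complement of the image is separable and infinite dimensional, so the space can be identified with $\HH$.

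For large $N$, the sequence $y$ vanishes outside $[3,N-1]$. Moreover $\|y_t\|\leq1$, $\|\dot y_t\|=O(1/M)$ and $\|\ddot y_t\|=O(1/M^2)$, with constants depending only on $\varphi$. With $\Phi(u)=\scal{\zeta(s/M+u)}{\zeta(t/M+u)}$, we have
\[
\scal{y_{s+1}}{y_{t+1}}-\scal{y_s}{y_t}=\int_0^{1/M}\big(\Phi(u+1)-\Phi(u)\big)\,du.
\]
The integrand is
\[
\sum_{k,l}\varphi(s/M+u-k)\,\varphi(t/M+u-l)\big(\scal{Z_{k+1}}{Z_{l+1}}-\scal{Z_k}{Z_l}\big),
\]
and at most one term is nonzero. So the integral is at most $3/M^2$ in absolute value. Thus \eqref{e:test} holds with an absolute constant $C_0$.

\emph{Step 3: the correlation.}
The function $\psi(u)=\sqrt2\int_0^{1/2}\varphi(u+u')\,du'$ is smooth, nonnegative, nonzero, and supported in $]0,1[$. On the event of Step~1,
\[
-\sum_t\scal{e_t}{y_t}=\frac\epsilon K\sum_{M/2<k<M}\chi_kX_k,\qquad
X_k=-\sum_{kM<t\leq(k+1)M}\psi(t/M-k)\,\sigma_t\scal{\xi_t}{Y_k}.
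\]
The $X_k$ are defined on the whole probability space and are independent. For large $N$, the times $t$ in these sums lie in $[N/4,N]$. Put $m=\sigma\sqrt{M/\tau}\,\tr(P\Sigma)\geq\sigma\sqrt{M\tau}$. Then
\[
\E X_k=\frac{\tr(P\Sigma)}{\sqrt{M\tau}}\sum_t\psi(t/M-k)\sigma_t\geq\frac mC.
\]
The inequality $|\scal e{Pe'}|\leq\|P^{1/2}e\|\|P^{1/2}e'\|$ and Lemma~\ref{l:mom}(i)--(ii) with $q=4$ give $\E X_k^2\leq Cm^2$. Since $\sum_k\chi_k\geq M/C$, Chebyshev's inequality shows that $\sum_k\chi_kX_k\geq Mm/C$ with probability at least $1-C/M$.

On the intersection of the two events, the correlation is at least $\sigma\epsilon M^{3/2}\sqrt\tau/(CK)$. Finally,
\[
\epsilon M^{3/2}\sqrt\tau\geq C^{-1}\big(M^{7/6}d^{1/6}+Md^{1/2}\big)\sqrt{\tau_d}\geq\Theta_N/C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:3}]
\ref{t:3i}: Combine Lemmas~\ref{l:cone} and~\ref{l:test}. The term involving $\|e_t\|$ is negligible, because $\max_{t\leq N}\|e_t\|\prec\sqrt{\tau_1}\leq N^{-7/12}\Theta_N$.

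\ref{t:3ii}: Almost surely $\sup_n\|e_n\|<+\infty$, since $\sum_n\E\|e_n\|^q<+\infty$ for large $q$. Lemma~\ref{l:test} applies for every large $N$, with $\sigma\asymp N^{-a}$ and a fixed constant $C$. By Lemma~\ref{l:exp}, we can choose horizons $(N_j)_{j\geq1}$ such that
\[
\sum_jN_j^{-1/2}<+\infty,\qquad2^{-j/2}N_j^{-a}\Theta_{N_j}(\log N_j)^{-C}\to+\infty.
\]
By the Borel--Cantelli lemma, almost surely the conclusion of Lemma~\ref{l:test} holds at $N_j$ for all large $j$. For these $j$, let $\CC_j$ be the cone given by Lemma~\ref{l:cone}. For the others, let $\CC_j=\{0\}$.

Embed $\NS$ in the Hilbert sum $\bigoplus_{j\geq1}\HH$ by the isometry $e\mapsto(2^{-j/2}e)_{j\geq1}$. The orthogonal complement of the image is separable and infinite dimensional, so this sum can again be identified with $\NS\oplus\ell^2$. Let $\CC$ be the closed convex cone of dual vectors whose $j$th component lies in $\CC_j$ for every $j$. The algorithm acts componentwise. Its $j$th component is the algorithm for $\CC_j$, driven by the errors $2^{-j/2}e_n$. By Lemma~\ref{l:cone} and the choice of $N_j$, the maximum norm of the $j$th primal component up to time $N_j$ tends to infinity with $j$. Hence $\sup_n\|w_n\|=+\infty$.
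\end{proof}

\end{document}
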